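# Deconvolution of supersmooth densities with unknown smooth noise

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Blind deconvolution; harmonic measure; minimax estimation; smooth noise; supersmooth functions.

*Abstract:* A supersmooth density with a Gaussian envelope is to be estimated from a single sample, contaminated by additive noise of unknown law. The noise ranges over an infinite-dimensional class of ordinary smooth laws with exponential tails. This class contains convolutions of gamma laws and all mixtures of Laplace laws with scales in a compact interval. We determine the local minimax exponent for the pointwise risk, the $\mathbb L_2$ risk and the estimation of the noise variance. At every density satisfying the class constraints strictly, it equals $1-\kappa$, where $\kappa<1$ is the largest value of an explicit harmonic measure at the complex zeros of the Laplace transform of the density. One estimator attains all these exponents. When the noise is known to be symmetric, only pairs of opposite zeros count, and a generic density is estimated at a nearly parametric rate. For Sobolev densities of order above one, under the same envelope, we find the threshold on $\kappa$ below which the known-noise $\mathbb L_2$ rate is retained.

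**Déconvolution de densités super régulières avec un bruit régulier inconnu**

*Résumé :* On estime une densité super régulière, à enveloppe gaussienne, à partir d'un seul échantillon bruité. La loi du bruit est inconnue et parcourt une classe non paramétrique de lois régulières à queues exponentielles. En toute densité vérifiant strictement les contraintes, l'exposant minimax local est donné par une mesure harmonique évaluée aux zéros complexes de sa transformée de Laplace.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and suppose that the only data are
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n.$$
The errors $\varepsilon_i$ are i.i.d., centred and independent of the $X_i$, and **their law is unknown**. For a function $k$ we write $M_k(z)=\int e^{zx}k(x)\,dx$ and $\Phi^k(u)=M_k(-iu)$. As in Butucea (2004), $f$ lies in the supersmooth class
$$\mathcal A_{\alpha,r}(L)=\Big\{f\text{ density}:\int|\Phi^f(u)|^2e^{2\alpha|u|^r}du\le2\pi L\Big\},\qquad \alpha,L>0,\quad 0<r\le2. \tag{1}$$

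This class is stable under convolution with any probability law. A further condition is therefore needed to prevent a part of the noise from being attributed to the signal. We use a tail condition: for some $A,a>0$,
$$f\in\mathcal F=\mathcal A_{\alpha,r}(L)\cap\mathcal P,\qquad \mathcal P=\{f\text{ density}: f(x)\le Ae^{-ax^2}\}. \tag{2}$$
If $r=2$ we assume $4a\alpha<1$, so that the integral in (1) is finite for the envelope. We call $f\in\mathcal F$ *inner* if it satisfies (1) and (2) with some constants smaller than $L$ and $A$.

We now describe the noise. Fix $0<\lambda_0<\lambda_1$ and $S\ge1$, and put $I=[\lambda_0,\lambda_1]$ and $K=I\cup(-I)$. Let $\Xi=\Xi(\lambda_1)$ be the set of measurable functions $\xi:\mathbb R\to[0,S]$ which vanish on $(-\lambda_0,\lambda_0)$, equal a constant $s_+$ on $(\lambda_1,\infty)$, and equal a constant $s_-$ on $(-\infty,-\lambda_1)$. We assume that, for an unknown $\xi\in\Xi$,
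$$G_\xi(z):=Ee^{z\varepsilon_1}=\exp\int_{\lambda_0}^\infty\frac{z^2}{t^2}\Big\{\frac{\xi(t)}{t-z}+\frac{\xi(-t)}{t+z}\Big\}dt,\qquad|\operatorname{Re}z|<\lambda_0. \tag{3}$$
This is the centred infinitely divisible law whose Lévy density at $\pm y$, $y>0$, is $\int_0^\infty e^{-ty}\xi(\pm t)\,dt$; see Bondesson (1992) for such laws. Its variance is denoted by $\sigma^2(\xi)$. By Lemma 1 below, it is ordinary smooth of unknown order $s=s(\xi)=s_++s_-$, that is, $|G_\xi(iu)|\asymp(1+u^2)^{-s/2}$.

The centred gamma law with shape $p$ and rate $\lambda$ has $\xi=p1_{[\lambda,\infty)}$, and convolution adds the functions $\xi$. Thus (3) covers gamma, Laplace and variance-gamma errors and their sums, including the law with characteristic function $(1+u^2)^{-s/2}$ in Butucea (2004).

It also covers Laplace errors with arbitrary unobserved random scales. Indeed, the transforms $\int(v-w)^{-1}\pi(dv)$ of nonzero finite positive measures on $[v_0,v_1]$ are exactly the functions
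$$\frac{C}{v_1-w}\exp\int_{v_0}^{v_1}\frac{\zeta(v)}{v-w}\,dv,\qquad C>0,\quad0\le\zeta\le1$$
(Krein & Nudel'man 1977, Appendix). Taking $w=z^2$ shows that the even functions $\xi\le1$ with $s_\pm=1$ describe exactly the mixtures of Laplace laws with rates in $I$.

We treat two models together. In the *general model*, $\Xi$ is as above. In the *symmetric model*, $\Xi$ is restricted to even functions. Every statement applies to both unless one is named.

**Definition 1.** We consider three losses: $|\hat f(x)-f(x)|^2$ at a given point $x$, $\|\hat f-f\|_2^2$, and $|\hat\sigma^2-\sigma^2(\xi)|^2$. For any one of them and for $\mathcal N\subset\mathcal F\times\Xi$, the minimax risk $\mathcal R_n(\mathcal N)$ is the infimum, over all estimators based on $Y_1,\dots,Y_n$, of the supremum over $\mathcal N$ of the expected loss.

**Definition 2.** For $(f_0,\xi_0)\in\mathcal F\times\Xi$ and $\rho>0$, let
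$$\mathcal N_\rho=\{(f,\xi)\in\mathcal F\times\Xi:\ \|f-f_0\|_1\le\rho,\ |\xi-\xi_0|\le\rho1_K\}.$$
The *local minimax exponent* at $(f_0,\xi_0)$ is the common value, when there is one, of
$$\lim_{\rho\to0}\liminf_{n\to\infty}\frac{-\log\mathcal R_n(\mathcal N_\rho)}{\log n}\quad\text{and}\quad\lim_{\rho\to0}\limsup_{n\to\infty}\frac{-\log\mathcal R_n(\mathcal N_\rho)}{\log n}.$$

**Definition 3.** Let $\omega$ be the harmonic measure of $I$ in $\Omega=\{\operatorname{Re}z>\lambda_0/2\}\setminus I$. This is the bounded harmonic function with boundary values $1$ on $I$ and $0$ on the line $\operatorname{Re}z=\lambda_0/2$. Extend it to $\mathbb C$ by $\omega(-z)=\omega(z)$, and by $\omega=0$ on $|\operatorname{Re}z|\le\lambda_0/2$. Put
$$Z(f)=\begin{cases}\{z:M_f(z)=0\}&\text{in the general model},\\ \{z:M_f(z)=M_f(-z)=0\}&\text{in the symmetric model},\end{cases}\qquad\kappa(f)=\max_{z\in Z(f)}\omega(z),$$
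with $\kappa(f)=0$ if $Z(f)$ is empty.

The maximum exists and is less than $1$, because $\omega$ tends to $0$ at infinity and the entire function $M_f$ has no real zeros. By the Schwarz–Christoffel formula, for $\operatorname{Re}z\ge\lambda_0/2$ and $\operatorname{Im}z\ge0$,
$$\omega(z)=\frac{\operatorname{Re}J(z-\lambda_0/2)}{J(\lambda_0/2)},\qquad J(\zeta)=\int_0^\zeta\frac{dv}{\sqrt{(\lambda_0^2/4-v^2)\{(\lambda_1-\lambda_0/2)^2-v^2\}}}.$$

Our main result, given by Theorems 1 and 2, is the following.

> For each of the three losses, each inner $f_0$ and each $\xi_0\in\Xi$, the local minimax exponent at $(f_0,\xi_0)$ is $1-\kappa(f_0)$.

With known noise, $f$ can be estimated with exponent $1$. Hence $n^{\kappa(f_0)}$ is, up to subpolynomial factors, the price of not knowing the noise. The exponent remains $1$ exactly when $Z(f_0)$ lies in the strip $|\operatorname{Re}z|\le\lambda_0/2$. If $\mathcal F$ has an inner element, we also obtain the global exponent, and we show that in the symmetric model $\kappa=0$ for generic $f$ (Corollary 2). For Sobolev densities of order $\beta>1$ in $\mathcal P$, the local $\mathbb L_2$ exponent at inner densities is $\min\{2\beta/(2\beta+2s+1),\,1-\kappa(f_0)\}$ (Corollary 3).

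Normal mixtures illustrate the result; they are inner for suitable class constants. For $f=(1-w)N(0,v)+wN(d,v)$ with $d>0$, the zeros of $M_f$ are
$$d^{-1}\{\log((1-w)/w)+(2j+1)\pi i\},\qquad j\in\mathbb Z.$$
In the general model the exponent is $1$ if and only if $|\log((1-w)/w)|\le d\lambda_0/2$, and it takes every value in $(0,1]$ as $(w,d)$ varies. In the symmetric model it is $1$ for all these mixtures. In that model, three components at $-d,0,d$ with weights $w,1-2w,w$ give an exponent below $1$ if and only if $(1-2w)/(2w)>\cosh(d\lambda_0/2)$.

For known noise, minimax rates go back to Carroll & Hall (1988) and Fan (1991). For supersmooth densities and ordinary smooth noise, the rate $(\log n)^{(2s+1)/r}/n$ was studied by Pensky & Vidakovic (1999) and Butucea (2004). Meister (2004) showed that the risk can diverge when the noise law is misspecified.

Most work on unknown noise uses more data. Neumann (1997) and Johannes (2009) have a sample of pure noise. Li & Vuong (1998) and Capitao-Miniconi, Gassiat & Lehéricy (2024) have repeated measurements. Gassiat, Le Corff & Lehéricy (2022) consider a light-tailed signal with at least two dependent coordinates and obtain logarithmic minimax rates.

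For one univariate sample, Matias (2002), Butucea & Matias (2005), Meister (2006) and Butucea, Matias & Pouet (2008) treat Gaussian or stable noise with one unknown parameter. The signal is typically identified by being rougher than the noise, and the rates for $f$ are logarithmic. Cai, Horrace & Parmeter (2021) adapt this approach to Laplace errors of unknown variance and an ordinary smooth signal. Meister (2007) obtains logarithmic rates for compactly supported $f$ when the characteristic function of the noise is known only near the origin. Delaigle & Hall (2016) allow a nonparametric symmetric noise and recover, from the phase of $\Phi^f$, a signal with no symmetric convolution factor. The pairs of opposite zeros in Definition 3 are akin to such factors. In the present paper the noise is nonparametric and rougher than the signal, and neither has to be symmetric or asymmetric.

Our method locates the noise through the singularities of the Laplace transform of $Y_1$. Light tails and entire transforms are also the basis of identification in Gassiat, Le Corff & Lehéricy (2022). The role of harmonic measure in analytic continuation is classical (Ransford 1995; Trefethen 2020), and three-lines arguments yield minimax exponents in Polyanskiy, Suresh & Wu (2017). We combine these ideas with a splitting by Cauchy integrals of Wiener–Hopf type, and with an approximation argument in the manner of Walsh (1969). The new point is that the zeros of $M_f$ determine exactly how far the continuation must be carried.

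For supersmooth densities we determine exponents only, and leave the subpolynomial factors open. Our estimator needs $\lambda_0$, $S$ and the envelope, but not $\lambda_1,\alpha,r,L$ or $\kappa(f)$. It involves an infinite-dimensional fit, and we make no claim about its computation.

Section 2 constructs the estimator and bounds its risks. Section 3 shows that its exponents cannot be improved.

## 2. OPTIMAL ESTIMATION PROCEDURE

The Laplace transform of $Y_1$ is $H_{f,\xi}=M_fG_\xi$. Its empirical version has finite variance in the strip $|\operatorname{Re}z|<\lambda_0/2$, where we use the norm
$$\|F\|_*^2=\int_{\mathbb R}\int_{-\lambda_0/2}^{\lambda_0/2}|F(x+iy)|^2\Big(1-\frac{4x^2}{\lambda_0^2}\Big)^S\frac{dx\,dy}{1+y^2}.$$

Let $\hat H(z)=n^{-1}\sum_ie^{zY_i}$. Let $\hat H_1,\dots,\hat H_m$ be the same averages over $m=\lceil(\log n)^{3/2}\rceil$ disjoint blocks of size $\lfloor n/m\rfloor$. Following the median-of-means principle (see Minsker 2015), we call a pair $(f,\xi)$ *compatible* if
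$$\|H_{f,\xi}-\hat H_j\|_*\le\delta_n:=n^{-1/2}\log n$$
for more than half of the indices $j$.

Take the smallest $\lambda\ge\lambda_0$ such that $\mathcal P\times\Xi(\lambda)$ contains a compatible pair, and let $(\tilde f,\hat\xi)$ be such a pair. If there is no such $\lambda$, put $\hat\xi=0$. By Lemma 1 the minimum is attained, and the choice can be made measurable (Brown & Purves 1973). Our estimators are
$$\hat\sigma_n^2=\sigma^2(\hat\xi),\qquad\hat f_n(x)=\frac1{2\pi}\int_{-T}^Te^{-iux}\frac{\hat H(iu)}{G_{\hat\xi}(iu)}\,du,\qquad T=e^{\sqrt{\log n}}. \tag{4}$$
Thus $\hat f_n$ is the usual sinc-kernel deconvolution estimator, computed with the fitted noise.

Below, $C$ denotes constants which depend neither on $n$ nor on the pairs over which a bound is said to be uniform.

**THEOREM 1.** *Let $f_0\in\mathcal F$ and $0<\gamma<1-\kappa(f_0)$. There is an $\mathbb L_1$ neighbourhood $U$ of $f_0$ in $\mathcal F$ such that*
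$$\sup_{f\in U}\ \sup_{\xi\in\Xi}\ E_{f,\xi}\Big[\|\hat f_n-f\|_\infty^2+\|\hat f_n-f\|_2^2+|\hat\sigma_n^2-\sigma^2(\xi)|^2\Big]=O(n^{-\gamma}).$$

PROOF. Write $H=H_{f,\xi}$. For $z=x+iy$ in the strip, Lemma 1 gives
$$E|e^{zY_1}|^2=H(2x)\le C(1-4x^2/\lambda_0^2)^{-S}.$$
Hence $E\|\hat H_j-H\|_*^2\le Cm/n=o(\delta_n^2)$. For large $n$, each block has $\|\hat H_j-H\|_*>\delta_n$ with probability at most $1/4$. By Hoeffding's inequality, the event $\mathcal E$ that the true pair is compatible has probability at least $1-e^{-m/8}$.

By part 1 of Lemma 1, and since $T\le n$, all three losses are bounded by a fixed power of $n$. The complement of $\mathcal E$ therefore contributes $o(1/n)$.

On $\mathcal E$, minimality of $\lambda$ gives $\hat\xi\in\Xi$. The true and fitted pairs are both close to some common $\hat H_j$, so $\|H_{\tilde f,\hat\xi}-H\|_*\le2\delta_n$. Apply Lemma 2 below with an exponent strictly between $\gamma$ and $1-\kappa(f_0)$; this defines $U$. Put $R=G_\xi/G_{\hat\xi}$. For large $n$ and $|u|\le n$ we obtain, on $\mathcal E$,
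$$|\hat\sigma_n^2-\sigma^2(\xi)|+|s(\hat\xi)-s|\le Cn^{-\gamma/2},\qquad|R(iu)|\le2,\qquad|R(iu)-1|\le Cn^{-\gamma/2}|u|. \tag{5}$$
The last bound uses $|e^w-1|\le|w|\max(1,|e^w|)$. This settles the variance.

Next,
$$\frac{\hat H}{G_{\hat\xi}}-M_f=R\,\frac{\hat H-H}{G_\xi}+(R-1)M_f.$$
We have $E|\hat H(iu)-H(iu)|^2\le1/n$ and $|G_\xi(iu)|^{-1}\le C(1+|u|)^s$. By Plancherel's formula,
$$E\big[\|\hat f_n-f\|_2^2\,1_{\mathcal E}\big]\le C\Big\{\frac{T^{2s+1}}n+n^{-\gamma}\int u^2|\Phi^f|^2+\int_{|u|>T}|\Phi^f|^2\Big\}. \tag{6}$$
By Fourier inversion and the Cauchy–Schwarz inequality,
$$E\big[\|\hat f_n-f\|_\infty^2\,1_{\mathcal E}\big]\le C\Big\{\frac{T^{2s+2}}n+n^{-\gamma}\Big(\int|u\Phi^f|\Big)^2+\Big(\int_{|u|>T}|\Phi^f|\Big)^2\Big\}.$$
In both bounds the first term is at most $n^{-1+o(1)}$, because $s\le2S$. By (1), the second term is $O(n^{-\gamma})$ and the third decreases faster than any power of $n$. □

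REMARK 1. In this section the Gaussian envelope may be replaced by any bounded function with finite exponential moments of all orders. No other property of it is used.

The fit of the noise does not use the smoothness of $f$, so it also applies to the Sobolev class
$$\mathcal F_\beta=\Big\{f\in\mathcal P:\int|\Phi^f(u)|^2(1+u^2)^\beta du\le2\pi L\Big\},\qquad\beta>1.$$

**COROLLARY 1.** *In (4), replace $T$ by $\hat T=n^{1/(2\beta+2s(\hat\xi)+1)}$. Let $f_0\in\mathcal F_\beta$ and $0<\gamma<1-\kappa(f_0)$. Uniformly over $\xi\in\Xi$ and over $f$ in a neighbourhood of $f_0$ in $\mathcal F_\beta$,*
$$E_{f,\xi}\|\hat f_n-f\|_2^2\le C\big(n^{-2\beta/(2\beta+2s(\xi)+1)}+n^{-\gamma}\big).$$

PROOF. Put $T_0=n^{1/(2\beta+2s+1)}$. By (5), $T_0/2\le\hat T\le2T_0$ on $\mathcal E$ for large $n$. So (6) holds with $2T_0$ in its first term and $T_0/2$ in its last. Since $\hat T\le n$, the complement of $\mathcal E$ remains negligible. □

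**LEMMA 1.**

1. *Whatever the value of $\lambda_1$, for real $|x|<\lambda_0$ and real $u$,*
$$G_\xi(x)\le(1-x^2/\lambda_0^2)^{-S},\qquad|G_\xi(iu)|\ge(1+u^2/\lambda_0^2)^{-S},\qquad\sigma^2(\xi)\le2S/\lambda_0^2.$$
2. *For $c<\lambda_0$, we have $|G_\xi(z)|\asymp(1+|z|)^{-s(\xi)}$ on $|\operatorname{Re}z|\le c$, uniformly over $\Xi$. The function $G_\xi'/G_\xi$ vanishes at $0$, extends analytically to $\mathbb C\setminus K$, and is uniformly bounded outside each neighbourhood of $K$. At infinity it equals $b_1-s(\xi)/z+O(|z|^{-2})$, with $b_1$ real.*
3. *The sets $\mathcal P$ and $\Xi(\lambda)$ are compact and metrizable for the weak-star topology of $\mathbb L_\infty$. The map $f\mapsto M_f$ is continuous for locally uniform convergence, and $(f,\xi)\mapsto H_{f,\xi}$ is continuous for $\|\cdot\|_*$. The functions $M_f$ and $M_f'$, $f\in\mathcal P$, are uniformly bounded on each vertical strip.*

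PROOF. 1. The kernels in (3) are nonnegative for real $z$, and have nonpositive real part for imaginary $z$. The extreme case is therefore $\xi=S1_{\{|t|\ge\lambda_0\}}$, for which $G_\xi(z)=(1-z^2/\lambda_0^2)^{-S}$.

2. Use $z^2/\{t^2(t-z)\}=(t-z)^{-1}-t^{-1}-zt^{-2}$, and integrate explicitly over $t>\lambda_1$. This gives
$$\log G_\xi(z)=b_0+b_1z+\sum_\pm\Big\{\int_I\frac{\xi(\pm t)}{t\mp z}\,dt-s_\pm\log\Big(1\mp\frac z{\lambda_1}\Big)\Big\},$$
with real and uniformly bounded $b_0,b_1$. The assertions follow from this formula and its derivative, and from $E\varepsilon_1=0$.

3. Both sets are bounded and weak-star closed; for $\mathcal P$, the envelope prevents loss of mass. The envelope also gives the bounds on strips and the pointwise continuity of $M_f$, which is locally uniform by Montel's theorem. The kernel in (3) is integrable, so $G_\xi(z)$ is continuous in $\xi$. Finally, $H_{f,\xi}$ is uniformly bounded on $|\operatorname{Re}z|\le\lambda_0/2$, and dominated convergence applies. □

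We need the geometry of the level sets of $\omega$. The doubly connected domain $\Omega$ admits a conformal map $\phi$ onto an annulus $\{1<|w|<e^\mu\}$, with $\log|\phi|=\mu\omega$. For $0<\theta<1$, the set
$$D_\theta=\{z:\operatorname{Re}z>\lambda_0/2,\ \omega(z)\ge\theta\}$$
is therefore compact. It is symmetric about the real axis, contains $I$ in its interior, and is bounded by an analytic Jordan curve $\Gamma_\theta$, which we orient positively.

**LEMMA 2.** *Let $f_0\in\mathcal P$ and $0<\gamma<1-\kappa(f_0)$. There are $C,\delta_0>0$ and an $\mathbb L_1$ neighbourhood $U$ of $f_0$ in $\mathcal P$ with the following property. If $f_1\in U$, $f_2\in\mathcal P$, $\xi_1,\xi_2\in\Xi$ and*
$$\delta:=\|H_{f_1,\xi_1}-H_{f_2,\xi_2}\|_*\le\delta_0,$$
*then, with $R=G_{\xi_1}/G_{\xi_2}$ and for all real $u$,*
$$|\sigma^2(\xi_1)-\sigma^2(\xi_2)|+|s(\xi_1)-s(\xi_2)|\le C\delta^\gamma,$$
$$|\log R(iu)|\le C\delta^\gamma|u|,\qquad\big|\log|R(iu)|\big|\le C\delta^\gamma\log(1+|u|).$$

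PROOF. Write $M_j,G_j,H_j$ for the transforms, and $M_0=M_{f_0}$. Set
$$\psi=\frac{G_1'}{G_1}-\frac{G_2'}{G_2},\qquad P=M_1M_2,\qquad W_0=M_1'M_2-M_1M_2'.$$
The proof rests on the identity
$$W:=\frac{H_1'H_2-H_1H_2'}{G_1G_2}=P\psi+W_0. \tag{7}$$
The right side continues $W$ analytically to $\mathbb C\setminus K$, although the $G_j$ themselves may be multivalued there. By Lemma 1, $W$ is uniformly bounded on any vertical strip from which a neighbourhood of $K$ has been removed.

*Step 1: identifiability.* If $\delta=0$, then $W=0$. Since $P>0$ on the real axis, $\psi=-W_0/P$ extends analytically across $K$. Thus $\psi$ is entire and bounded, with $\psi(0)=0$. Hence $\psi=0$, $G_1=G_2$ and $M_1=M_2$.

By compactness (part 3 of Lemma 1), it follows that $M_1-M_2\to0$ on compact sets as $\delta\to0$, uniformly over all pairs. From now on we assume $0<\delta\le1$.

*Step 2: continuation of $W$.* Fix $\theta$ with $\kappa(f_0)<\theta<1-\gamma$. We show that
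$$|W|\le C\delta^\gamma\quad\text{on }\Gamma_\theta\cup(-\Gamma_\theta). \tag{8}$$
Choose $\tau>0$ small and $x_1$ large, so that
$$1-\tau-\theta-\operatorname{Re}z/x_1\ge\gamma\qquad\text{for }z\in D_\theta. \tag{9}$$

Let $0<c<\lambda_0/2$. For an analytic function $F$, the mean value property and Cauchy's estimate give $|F(z)|+|F'(z)|\le C(1+|z|)\|F\|_*$ on $|\operatorname{Re}z|\le c$. The numerator in (7) equals $(H_1-H_2)'H_2-(H_1-H_2)H_2'$, and $H_2,H_2'$ are bounded on this strip. Hence $|W(z)|\le C\delta(1+|z|)^{4S+1}$ there.

The function
$$v(z)=\log|W(z)|-(4S+1)\log|1+z|$$
is subharmonic on $\{\operatorname{Re}z>0\}\setminus I$. It is at most $C+\log\delta$ on $\operatorname{Re}z=c$, and at most $C$ on $c\le\operatorname{Re}z\le3\lambda_0/4$. If $c$ is close enough to $\lambda_0/2$, the three-lines theorem gives
$$v\le C+(1-\tau)\log\delta\qquad\text{on }\operatorname{Re}z=\lambda_0/2.$$

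On the domain $\{\lambda_0/2<\operatorname{Re}z<x_1\}\setminus D_{1-\tau}$, we claim that
$$v(z)\le C+\big\{1-\tau-\omega(z)-\operatorname{Re}z/x_1\big\}\log\delta.$$
On the left boundary this follows from the preceding bound, since $\log\delta\le0$. On $\Gamma_{1-\tau}$ and on $\operatorname{Re}z=x_1$, the expression in braces is negative and $v\le C$. The right side is bounded and harmonic, and $v$ is bounded above. The Phragmén–Lindelöf maximum principle proves the claim. With (9), it gives (8) on $\Gamma_\theta$. The same argument applied to $W(-z)$ treats $-\Gamma_\theta$.

*Step 3: removal of the signal.* Let $D=D_\theta\cup(-D_\theta)$. This set does not meet $Z(f_0)$. There are therefore analytic functions $q_1,q_2$ on a neighbourhood of $D$ such that
$$q_1(z)M_0(z)^2+q_2(z)M_0(-z)^2=1.$$
In the general model take $q_1=M_0^{-2}$ and $q_2=0$. In the symmetric model this is the Bézout identity for analytic functions without common zeros (Rudin 1987, Theorem 15.15).

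By Step 1 we can choose $U$ and $\delta_0$ so that
$$Q(z):=q_1(z)P(z)+q_2(z)P(-z)$$
satisfies $|Q-1|\le1/2$ on $D$. Define
$$\tilde\psi(z)=\frac{q_1(z)W(z)-q_2(z)W(-z)}{Q(z)}.$$
Either $q_2=0$ or $\psi$ is odd. In both cases (7) gives
$$\tilde\psi(z)-\psi(z)=\frac{q_1(z)W_0(z)-q_2(z)W_0(-z)}{Q(z)},$$
which is analytic on a neighbourhood of the whole of $D$. For $z\notin D$, Cauchy's formula then yields
$$\psi(z)-\psi(\infty)=-\frac1{2\pi i}\oint_{\partial D}\frac{\psi(\zeta)}{\zeta-z}\,d\zeta=-\frac1{2\pi i}\oint_{\partial D}\frac{\tilde\psi(\zeta)}{\zeta-z}\,d\zeta.$$
By (8),
$$|\psi(z)-\psi(\infty)|\le\frac{C\delta^\gamma}{1+|z|},\qquad|\operatorname{Re}z|\le\lambda_0/2. \tag{10}$$

Since $\psi(0)=0$, the real number $\psi(\infty)$ is $O(\delta^\gamma)$. The bounds on $R$ follow from $\log R(iu)=i\int_0^u\psi(iy)\,dy$. The difference of the variances is $\psi'(0)$, to which Cauchy's estimate applies. The difference of the orders is the limit of $-z\{\psi(z)-\psi(\infty)\}$ as $z\to i\infty$, which (10) bounds. □

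## 3. LOWER BOUNDS

The contour in Lemma 2 had to stay on the inner side of the zeros in $Z(f_0)$. We now show that this obstacle affects every estimator. We move one zero slightly, which multiplies $M_f$ by a rational function. We then cancel this factor on the observable strip, to within $n^{-1/2}$, by changing $\xi$ on $K$.

**THEOREM 2.** *Let $f_0\in\mathcal F$ be inner, and let $\xi_0\in\Xi$, $\rho>0$ and $\gamma>1-\kappa(f_0)$. For each of the three losses, and every point $x$ in the pointwise case,*
$$n^\gamma\,\mathcal R_n(\mathcal N_\rho)\to\infty.$$
*Consequently the local minimax exponent at $(f_0,\xi_0)$ equals $1-\kappa(f_0)$.*

Let $V$ be the space of real continuous functions $k$ with finite norm
$$\|k\|_V=\sup_y|k(y)|e^{ay^2}+\Big(\int|\Phi^k(u)|^2e^{2\alpha|u|^r}du\Big)^{1/2}.$$
We call a density $f$ *regular* if it is inner and $\inf_yf(y)e^{ay^2}>0$. In that case $f+k$ is again a regular density whenever $\int k=0$ and $\|k\|_V$ is small enough.

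PROOF. We use Le Cam's two-point bound. Suppose the laws of $Y_1$ under two parameters have $\chi^2$ divergence $O(1/n)$. Then the maximal risk of any estimator is at least a positive constant times the squared distance between the two targets (Tsybakov 2009, Theorem 2.2).

Let $\xi_1=\xi_0$ outside $K$. On $K$, let $\xi_1$ be a convex combination of $\xi_0$ and $S/2$ such that, for some $c_0>0$,
$$|\xi_1-\xi_0|\le\rho/2,\qquad c_0\le\xi_1\le S-c_0.$$

Suppose first that $\kappa(f_0)>0$, and take $z_0\in Z(f_0)$ with $\omega(z_0)=\kappa(f_0)$. Reflecting the model if necessary, we may assume $\operatorname{Re}z_0>\lambda_0/2$. Put
$$q(z)=(z-z_0)(z-\bar z_0),\qquad b(z)=z^2/q(z),$$
$$B_\eta(z)=\begin{cases}1+\eta b(z)&\text{in the general model},\\ \{1+\eta b(z)\}\{1+\eta b(-z)\}&\text{in the symmetric model}.\end{cases} \tag{11}$$

Lemma 3 below provides a regular $f_1$ with $\|f_1-f_0\|_1<\rho/2$, and functions $g,\tilde g\in V$ with $g(x)\ne0$, such that
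$$f_2=f_1+\eta g+\eta^2\tilde g\qquad\text{has}\qquad M_{f_2}=M_{f_1}B_\eta.$$
As $B_\eta(0)=1$, for small $\eta>0$ we have $f_2\in\mathcal F$ and $\|f_2-f_0\|_1\le\rho$. Moreover,
$$|f_2(x)-f_1(x)|\asymp\|f_2-f_1\|_2\asymp\eta. \tag{12}$$

Choose $0<\theta_0<\theta<\kappa(f_0)$ with $(1-\theta)/(1-\theta_0)<\gamma$. For a small constant $c_1>0$, set
$$N=\Big\lceil\frac{\log n}{2\mu(1-\theta_0)}\Big\rceil,\qquad\eta=c_1e^{-\mu N(1-\theta)}.$$
Then
$$\eta^2\asymp n^{-(1-\theta)/(1-\theta_0)},\qquad\eta\,e^{-\mu N(\theta-\theta_0)}\le c_1n^{-1/2}. \tag{13}$$

The poles of $b$ are interior to $D_\theta$. For large $n$, the function $F(z)=z^{-2}\log\{1+\eta b(z)\}$ is therefore analytic outside $D_\theta$, where $|F|\le2\eta/|q|\le C\eta$. Fix $c$ with $\lambda_0/2<c<\min_{D_{\theta_0}}\operatorname{Re}z$; in particular $c<\lambda_0$. By Lemma 4 and (13), there is a real function $h$ on $I$ such that
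$$\|h\|_\infty\le Cc_1,\qquad\Big|F(z)-\int_I\frac{h(t)}{t-z}\,dt\Big|\le\frac{Cc_1n^{-1/2}}{1+|z|}\quad\text{for }|\operatorname{Re}z|\le c, \tag{14}$$
with $C$ independent of $c_1$.

Define $\xi_2(t)=\xi_1(t)-t^2h(t)$ on $I$. In the symmetric model make the same change on $-I$. Elsewhere put $\xi_2=\xi_1$. If $c_1$ is small, then $|\xi_2-\xi_1|\le\min(c_0,\rho/2)$, so both pairs $(f_j,\xi_j)$ belong to $\mathcal N_\rho$.

Write $H_j=H_{f_j,\xi_j}$ and
$$\Delta(z)=z^2\Big\{F(z)-\int_I\frac{h(t)}{t-z}\,dt\Big\}.$$
By (3) and (11), we have exactly $H_2=H_1e^{\Delta(z)}$ in the general model, and $H_2=H_1e^{\Delta(z)+\Delta(-z)}$ in the symmetric model. On $|\operatorname{Re}z|\le c$, the functions $G_{\xi_j}$ and $B_\eta$ are uniformly bounded, so $|H_j|\le C|M_{f_1}|$. Using (14) and $|e^w-1|\le|w|\max(1,|e^w|)$, we get
$$|H_2(z)-H_1(z)|\le Cn^{-1/2}|z|\,|M_{f_1}(z)|.$$
By both parts of Lemma 5, the $\chi^2$ divergence is $O(1/n)$.

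For the variances, (14) at $z=0$ gives, in the general model,
$$\sigma^2(\xi_1)-\sigma^2(\xi_2)=2\int_I\frac{h(t)}t\,dt=\frac{2\eta}{|z_0|^2}+O(n^{-1/2}).$$
In the symmetric model the difference is twice this. It is of order $\eta$, since $\eta\sqrt n\to\infty$. Together with (12), this shows that all three minimax risks are at least a constant times $\eta^2$. By (13), $n^\gamma\eta^2\to\infty$.

Suppose now that $\kappa(f_0)=0$, so that $\gamma>1$. Take a regular $f_1$ close to $f_0$, and $k\in V$ with $\int k=0$ and $k(x)\ne0$. Put $f_2=f_1+n^{-1/2}k$ and $\xi_2=\xi_1+n^{-1/2}1_K$. By (3), on $|\operatorname{Re}z|\le3\lambda_0/4$,
$$|H_2-H_1|\le Cn^{-1/2}\big(|M_{f_1}|+|M_k|\big).$$
Plancherel's formula and Lemma 5 again give $\chi^2=O(1/n)$. All three targets differ by an amount of order $n^{-1/2}$, which proves the bound.

The last assertion follows by combining this with Theorem 1. □

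REMARK 2. The hypotheses differ from $\xi_0$ only on $K$, so knowing the order $s$ of the noise does not help. In the symmetric model with $S=1$ and $s_\pm=1$, they are mixtures of Laplace laws with rates in $I$. The exponent $1-\kappa(f_0)$ is therefore exact for that class of errors on its own.

**COROLLARY 2.** *Suppose that $\mathcal F$ has an inner element.*

1. *The maximum $\kappa^*=\max_{f\in\mathcal F}\kappa(f)$ exists and is less than $1$. For each of the three losses,*
$$\mathcal R_n(\mathcal F\times\Xi)=n^{-(1-\kappa^*)+o(1)},$$
*and the estimators (4) attain this rate.*
2. *In the symmetric model, $\{f:\kappa(f)=0\}$ is a dense $G_\delta$ subset of $\mathcal F$ for the $\mathbb L_1$ topology. At each of its elements the risks of (4) are at most $n^{-1+o(1)}$, uniformly over $\Xi$.*

PROOF. 1. By (1), the elements of $\mathcal F$ are uniformly Lipschitz. The envelope, the Arzelà–Ascoli theorem and Fatou's lemma show that $\mathcal F$ is compact in $\mathbb L_1$. For $0<\theta<1$, the condition $\kappa(f)<\theta$ says that $Z(f)$ misses the compact set $D_\theta\cup(-D_\theta)$, and this is an open condition. Thus $\kappa$ is upper semicontinuous and attains its maximum. A finite covering and Theorem 1 give the upper bound.

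For the lower bound, let $f^*$ be a maximizer and let $f_0$ be inner. The densities $f_t=(1-t)f^*+tf_0$, $0<t\le1$, are inner. In the general model, Hurwitz's theorem gives $\kappa(f_t)\to\kappa^*$ as $t\to0$, and Theorem 2 concludes. In the symmetric model, first replace $f^*$ and $f_0$ by their even parts, which can only enlarge $Z(f^*)$. For even densities $Z$ is the full zero set, so the same argument applies.

2. The set is a $G_\delta$ by upper semicontinuity. Inner densities are dense by the argument above, and so are regular ones by Lemma 3. Let $f$ be regular and let $k(y)=ye^{-a'y^2}$, with $a'>a$ chosen so that $k\in V$. The function $M_k$ is odd and vanishes only at $0$.

Any $z\in Z(f+tk)$ is a zero of $M_f(z)+M_f(-z)$. This function does not depend on $t$ and has at most countably many zeros, none of them at the origin. At each of them, $M_f(z)+tM_k(z)=0$ holds for at most one $t$. Hence $Z(f+tk)$ is empty for all but countably many small $t$, which proves density. The risk bound is Theorem 1. □

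**COROLLARY 3.** *Replace $\mathcal F$ by $\mathcal F_\beta$, $\beta>1$, in the definitions, and consider the $\mathbb L_2$ risk. For inner $f_0$ and $\xi_0\in\Xi$ of order $s$, the local minimax exponent is*
$$\min\Big\{\frac{2\beta}{2\beta+2s+1},\ 1-\kappa(f_0)\Big\}.$$
*If $\kappa(f_0)<(2s+1)/(2\beta+2s+1)$, then $\mathcal R_n(\mathcal N_\rho)\asymp n^{-2\beta/(2\beta+2s+1)}$ for small $\rho$, as for known noise.*

PROOF. The upper bounds are given by Corollary 1. The proofs of Theorem 2 and Lemma 3 apply unchanged with the weight $(1+u^2)^\beta$ in the definition of $V$. It remains to prove the classical lower bound within $\mathcal N_\rho$.

Take a regular $f_1$ close to $f_0$, and $\xi_1$ as in Theorem 2. Let $\varphi\ne0$ be infinitely differentiable and supported in $(0,1)$, with vanishing moments of orders $0,\dots,\lceil s\rceil$. For $\ell=\lceil n^{1/(2\beta+2s+1)}\rceil$ and $\nu\in\{0,1\}^\ell$, put
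$$f_\nu(y)=f_1(y)+c_1\ell^{-\beta}\sum_{j=0}^{\ell-1}\nu_j\varphi(\ell y-j).$$
By interpolation between integer orders, the perturbation has Sobolev norm at most $Cc_1$. So $(f_\nu,\xi_1)\in\mathcal N_\rho$ for small $c_1$ and large $n$.

On $|\operatorname{Re}z|\le3\lambda_0/4$ we have $|M_\varphi(z)|\le C|z|^s/(1+|z|)$. By Lemma 1, changing one coordinate of $\nu$ changes $H_{f_\nu,\xi_1}(z)$ by at most $C\ell^{-\beta-s-1}(1+|z|/\ell)^{-1}$. Lemma 5 gives $\chi^2\le C\ell^{-2\beta-2s-1}\le C/n$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then bounds the risk below by a constant times $\ell^{-2\beta}$. □

**LEMMA 3.** *Let $f_0$ be inner.*

1. *Every $\mathbb L_1$ neighbourhood of $f_0$ contains a regular density $f_1$.*
2. *Let $z_0\in Z(f_0)$ with $\operatorname{Re}z_0>0$, and let $x\in\mathbb R$. Then $f_1$ can be chosen so that there are $g,\tilde g\in V$ with $g(x)\ne0$ and $M_{f_1+\eta g+\eta^2\tilde g}=M_{f_1}B_\eta$ for all $\eta$.*

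PROOF. Choose $a'>a$, with $4a'\alpha<1$ if $r=2$. Let $V_0\subset V$ be the space of real polynomials multiplied by $e^{-a'y^2}$. Hermite functions span a dense subspace of $C_0(\mathbb R)$. Hence every continuous compactly supported function is a limit of elements of $V_0$ for the norm $\sup_y|k(y)|e^{ay^2}$.

1. Let $z_0$ be as in part 2, or else any nonreal point with positive real part. Put $e(y)=e^{-ay^2}$, and let $\mathcal J$ be a compact interval on which $f_0>0$. The exponentials with exponents $0,\pm z_0,\pm\bar z_0$ are linearly independent on $\mathcal J$. So some real continuous function supported in $\mathcal J$ has the same Laplace transform as $e$ at these five points.

Approximate this function by $k\in V_0$. The five real constraints are linearly independent and continuous for the above norm. They can therefore be restored exactly by a small correction in a fixed five-dimensional subspace of $V_0$. We obtain $k\in V_0$ with $M_k=M_e$ at the five points and $|k|\le e/2$ outside $\mathcal J$.

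For small $t>0$, the function $f_1=f_0+t(e-k)$ is a regular density. Its transform agrees with $M_{f_0}$ at $\pm z_0$.

2. Let $k\in V$ satisfy $M_k(z_0)=0$, and define
$$k_0(y)=\int_y^\infty e^{z_0(v-y)}k(v)\,dv=-\int_{-\infty}^ye^{z_0(v-y)}k(v)\,dv.$$
The first expression for $y\ge0$, and the second for $y\le0$, give $|k_0(y)|\le Ce^{-ay^2}$. Since $k_0'=-k-z_0k_0$, we have $M_{k_0}=M_k/(z-z_0)$.

Write $b(z)=1+d/(z-z_0)+\bar d/(z-\bar z_0)$. The function $k+2\operatorname{Re}(dk_0)$ has transform $bM_k$. It lies in $V$, because $b$ is bounded on the imaginary axis. The same construction works at $-z_0$ when $M_k(-z_0)=0$.

Applying this to $f_1$, once in the general model and successively at $z_0$ and $-z_0$ in the symmetric model, we obtain $g$ and $\tilde g$. In the general model, $M_g=bM_{f_1}$ and $\tilde g=0$. In the symmetric model,
$$M_g(z)=\{b(z)+b(-z)\}M_{f_1}(z),\qquad M_{\tilde g}(z)=b(z)b(-z)M_{f_1}(z).$$

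Suppose finally that $g(x)=0$. For $w\in V_0$, the function $zq(z)q(-z)M_w(z)$ is the transform of some $k_1\in V_0$. Adding a small multiple of $k_1$ to $f_1$ preserves regularity and the values of the transform at $0$ and $\pm z_0$. It adds to $g$ the same multiple of $\Pi(-d/dy)w$, where $\Pi(z)$ is $z^3q(-z)$ or $z^3\{q(z)+q(-z)\}$, according to the model. Any finite list of derivatives of $w$ at $x$ can be prescribed, so this term can be made nonzero at $x$. □

**LEMMA 4.** *Let $0<\theta_0<\theta<1$. Let $F$ be analytic on $\mathbb C\setminus D_\theta$, with $|F|\le1$, $F(\infty)=0$ and $F(\bar z)=\overline{F(z)}$. For each integer $N\ge1$ there is a real measurable function $h$ on $I$ such that*
$$\|h\|_\infty\le Ce^{\mu N(1-\theta)},\qquad\Big|F(z)-\int_I\frac{h(t)}{t-z}\,dt\Big|\le\frac{Ce^{-\mu N(\theta-\theta_0)}}{\operatorname{dist}(z,D_{\theta_0})}\quad\text{for }z\notin D_{\theta_0}.$$
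*The constant depends only on $\theta_0,\theta,\lambda_0$ and $\lambda_1$.*

PROOF. The Laurent expansion of $F\circ\phi^{-1}$ on $1<|w|<e^{\mu\theta}$ gives $F=\sum_{j\in\mathbb Z}a_j\phi^j$ on $\Omega\setminus D_\theta$. By Cauchy's estimates, $|a_j|\le1$ for $j\le0$ and $|a_j|\le e^{-\mu\theta j}$ for $j>0$. The function $F_N=\sum_{j\le N}a_j\phi^j$ is thus analytic on all of $\Omega$. Summing geometric series, we get
$$|F_N|\le Ce^{\mu N(1-\theta)}\ \text{ on }D_{\theta_0}\setminus I,\qquad|F-F_N|\le Ce^{-\mu N(\theta-\theta_0)}\ \text{ on }\Gamma_{\theta_0}.$$

For $z\notin D_{\theta_0}$,
$$F(z)=-\frac1{2\pi i}\oint_{\Gamma_{\theta_0}}\frac{F(\zeta)}{\zeta-z}\,d\zeta.$$
Replacing $F$ by $F_N$ in the integral causes an error of the stated size.

Being bounded near $I$, the function $F_N$ has boundary values almost everywhere on both sides of $I$, by Fatou's theorem. Shrink the contour onto $I$ through thin rectangles. By dominated convergence, the expression with $F_N$ equals $\int_Ih(t)(t-z)^{-1}dt$, where
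$$h(t)=\frac{F_N(t+i0)-F_N(t-i0)}{2\pi i}.$$
By the symmetry of $F$ and $D_{\theta_0}$, the function $\bar h$ satisfies the same two bounds. Hence so does $\operatorname{Re}h$. □

**LEMMA 5.** *Let $\lambda_0/2<c<\lambda_0$.*

1. *Fix $\xi_1\in\Xi$ with $\xi_1\ge c_0>0$ on $K$. For $f_1,f_2\in\mathcal P$ and $\xi_2\in\Xi$, let $p_j$ be the density of $Y_1$ under $(f_j,\xi_j)$, and $H_j$ its Laplace transform. Then, with $C$ independent of $f_1,f_2$ and $\xi_2$,*
$$\int\frac{(p_2-p_1)^2}{p_1}\le C\sum_\pm\int|H_2-H_1|^2(\pm c+iy)\,dy.$$
2. *If $f\in\mathcal P$ and $\int|\Phi^f(u)|^2|u|^{2\beta}du<\infty$ for some $\beta>1$, then $zM_f(z)$ is square integrable on the lines $\operatorname{Re}z=\pm c$.*

PROOF. 1. Write $\xi_1=c_01_K+(\xi_1-c_01_K)$. The first term corresponds to a symmetric compound Poisson summand of the noise, with integrable Lévy density
$$l(y)=c_0\int_Ie^{-t|y|}dt\ge C^{-1}e^{-2c|y|}.$$
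The inequality holds because $2c>\lambda_0$. The law of this summand dominates $e^{-\|l\|_1}l(y)\,dy$. If $Y'$ denotes the sum of $X_1$ and the rest of the noise, Jensen's inequality gives
$$p_1(y)\ge C^{-1}Ee^{-2c|y-Y'|}\ge C^{-1}e^{-2cE|Y'|}e^{-2c|y|}.$$
Here $E|Y'|$ is uniformly bounded. The divergence is therefore at most $C\int(p_2-p_1)^2(e^{2cy}+e^{-2cy})\,dy$, and Plancherel's formula concludes.

2. We may assume $\beta\le2$. For $0<\tau\le1$, let $k_\tau(y)=f(y)-2f(y-\tau)+f(y-2\tau)$, so that $\|k_\tau\|_2\le C\tau^\beta$. Fix $1<\beta'<\beta$. Hölder's inequality and the envelope give
$$\int k_\tau(y)^2e^{2c|y|}dy\le C\tau^{2\beta'}.$$
The transform of $k_\tau$ is $(1-e^{\tau z})^2M_f(z)$, and $|1-e^{\tau z}|\ge\sin1$ when $1\le\tau|\operatorname{Im}z|\le2$. By Plancherel's formula,
$$\int_{1/\tau\le|y|\le2/\tau}|M_f(\pm c+iy)|^2dy\le C\tau^{2\beta'}.$$
Multiply by $\tau^{-2}$ and sum over $\tau=2^{-j}$, $j\ge0$. The series converges since $\beta'>1$. □
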